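# Convergence of CBF-Based Reference Governors with Non-Strict Lyapunov Functions: A Tame Geometry Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter strengthens the convergence theorem of Nakano, Garone, and Notomista for their closed-form reference governor, leaving the update law unchanged. That theorem requires quadratic Lyapunov decay and a boundary condition on the Control Barrier Function (CBF) that fails on every nonempty compact safe set. We prove safety and convergence to the stationary set under two weaker conditions: safe states approach equilibrium when the reference is frozen, and zero is a regular value of the steady-state barrier. We then add the condition that the prestabilized plant has Hurwitz linearizations. If the barrier has a locally Lipschitz gradient, and the potential, the steady-state barrier, and the class-$\mathcal K$ gain are locally tame (for instance, analytic), every trajectory has finite length and converges to a single point. If the barrier and potential are $C^2$ and the gain is $C^1$, almost no strictly safe trajectory converges to a strict saddle. Neither convexity nor timescale separation is needed. Two examples show that single-point convergence can fail without the Hurwitz condition or without tameness of the gain.

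## I. INTRODUCTION

Control Barrier Functions (CBFs) [2] and Explicit Reference Governors (ERGs) [3] are two inexpensive ways to enforce constraints in feedback systems. They are linked by the fact that the Dynamic Safety Margin (DSM) of an ERG acts as a barrier for the plant augmented with its reference [4]. Nakano, Garone, and Notomista [1] used this link to filter a gradient flow of the reference through one softmin barrier $H(x,g)$. The resulting governor has a closed form and is feasible throughout the safe set $\mathcal C=\{H\ge0\}$.

Their main result [1, Thm. 1] gives safety and convergence to a set of stationary points. It assumes that the Lyapunov function $V$ of the prestabilized field $F$, with equilibria $x_g$, and the barrier satisfy

$$\nabla_xV^\top F\le-c_x\|x-x_g\|^2,\qquad \|\nabla_gV\|\le L_{xg}\|x-x_g\|,\qquad \nabla_gH\ne0\ \text{ on }\partial\mathcal C. \tag{1}$$

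The first condition excludes the usual mechanical energies, and the third cannot hold on a nonempty compact $\mathcal C$. The theorem also leaves open whether the reference settles, and where, unless convexity is added. For related schemes, finite length is known for the safe gradient flow with a linear gain and no plant [5]. The global results with a plant in [6], [7] use strong convexity and gain conditions.

In this letter, we prove three results for the governor of [1].

1. Conditions (1) can be replaced by attraction of the frozen plant and regularity of the barrier at steady state (Theorem 1). Attraction is necessary if the conclusion is to hold for every target.
2. If, in addition, the plant linearizations are Hurwitz, $\nabla H$ is locally Lipschitz, and the steady-state data and the gain are locally tame, every trajectory has finite length (Theorem 2). This covers gains such as $\alpha(s)=s^3$, for which $H$ can decay at a nonintegrable rate.
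3. Under the same attraction, regularity, and Hurwitz conditions, with a $C^2$ barrier and potential and a $C^1$ gain, strict saddles attract only a null subset of $\{H>0\}$ (Theorem 3). For quadratic potentials and almost every admissible target, this yields a necessary and sufficient condition for almost global convergence (Corollary 1).

Sections II and III give the setting and the tools. Section IV contains the results and proofs, Section V gives examples, and Section VI concludes.

## II. PROBLEM FORMULATION

We keep the setting of [1]. A plant $\dot x=f(x,u)$, $x\in\mathbb R^n$, is prestabilized by $u=\kappa(x,g)$, where $g\in\mathbb R^\ell$ is an auxiliary reference. The field $F(x,g):=f(x,\kappa(x,g))$ is $C^1$. For each constant $g$, the *frozen system* $\dot x=F(x,g)$ has an asymptotically stable equilibrium $x_g$, and $g\mapsto x_g$ is $C^1$. The constraints are $h_i(x,g)\ge0$, $i=1,\dots,n_c$, with $h_i\in C^1$.

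The governor chooses $\rho$ in

$$\dot x=F(x,g),\qquad \dot g=\rho$$

so as to decrease a potential $U(g)$, denoted $V_g(g,r)$ in [1]. The potential is $C^1$, radially unbounded, zero at the target $r$, and positive elsewhere. We write $z=(x,g)$ and $e=x-x_g$. Our objective is to determine when the closed loop is safe, when $z(t)$ has a limit, and which limits are typical.

## III. PRELIMINARIES

### A. Dynamic Safety Margins and the Aggregated Barrier

The softmin commutes with the addition of a constant, so each DSM of [1] has the form $\Delta_i(x,g)=\Gamma_i(g)-V(x,g)$. The threshold $\Gamma_i$ is chosen so that $\Delta_i\ge0$ implies $h_i\ge0$. With $\beta>0$ and a possibly empty set $\mathcal J$ of steady-state constraints, the barrier is

$$H(x,g):=-\frac1\beta\log\Big(\sum_{i=1}^{n_c}\exp(-\beta\Delta_i(x,g))+\sum_{j\in\mathcal J}\exp(-\beta h_j(x_g,g))\Big).$$

Set $\mathcal C:=\{H\ge0\}$, $H_{\rm ss}(g):=H(x_g,g)$, and $\mathcal V_H:=\{H_{\rm ss}\ge0\}$. Since $H\le\Delta_i$, all constraints hold on $\mathcal C$.

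The following properties of this construction are assumed throughout. The functions $V$ and $\Gamma_i$ are continuous, $V(x_g,g)=0$, and each $V(\cdot,g)$ is radially unbounded. On some open set $\mathcal O\supset\mathcal C$, both $V$ and $H$ are $C^1$, $V>0$ for $x\ne x_g$, and $\nabla_xV^\top F\le0$.

The barrier depends on $x$ only through $V$ and is strictly decreasing in $V$. Hence

$$\nabla_xH^\top F\ge0,\qquad H(x,g)\le H_{\rm ss}(g)\qquad\text{on }\mathcal O. \tag{2}$$

In particular, $(x,g)\in\mathcal C$ implies $g\in\mathcal V_H$. If $(x_g,g)\in\mathcal O$, then $x_g$ locally maximizes $H(\cdot,g)$, so

$$\nabla_xH(x_g,g)=0,\qquad \nabla_gH(x_g,g)=\nabla H_{\rm ss}(g). \tag{3}$$

### B. Tame Functions

A set or function is *tame* if it is definable in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and real powers. A function is *locally tame* if its restriction to every compact box in its domain is tame. Examples are analytic functions, semialgebraic functions, and $s^m$ on $[0,\infty)$ for any $m>0$.

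This structure is o-minimal and polynomially bounded, which gives the following facts [8], [9].

- **(T1)** First-order definitions, including suprema, limits, and derivatives, preserve tameness. A tame family of nonempty sets has a tame selection.
- **(T2)** A tame function $\phi$ on $(0,\sigma_0)$ is $C^1$ near $0$. Either it vanishes near $0$, or $\phi\sim c\sigma^k$ and $\sigma\phi'/\phi\to k$ for some $c\neq0$ and $k\in\mathbb R$. Only finitely many exponents $k$ occur in a tame family.
- **(T3)** The curves of a bounded tame family are piecewise $C^1$, with uniformly bounded $\int\|y'\|$.
- **(T4)** Given finitely many tame planar sets and tame maps on them, some strip $(0,\sigma_0)\times\mathbb R$ splits into finitely many ordered continuous tame graphs and the open bands they delimit. Each band is contained in or disjoint from each set, and the maps are $C^1$ on the bands in their domains.

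Applying (T2) to $y-y(0^+)$ shows that a bounded tame curve satisfies

$$\sigma\|y'(\sigma)\|\le\sigma^\delta\quad\text{near }0,\text{ for some }\delta>0. \tag{4}$$

We also use the following consequence of (T1).

- **(T5)** Let $\Phi\ge0$ be tame on a tame family of sets $X_\sigma$. Suppose that along each tame selection, $\Phi$ is bounded near $0$ by a multiple of a positive power of $\sigma$. Then $\sup_{X_\sigma}\Phi\le\sigma^\delta$ near $0$, for some $\delta>0$.

To see this, select a point where $\Phi\ge\frac12\min\{1,\sup_{X_\sigma}\Phi\}$.

## IV. REFERENCE GOVERNOR ANALYSIS

### A. Assumptions

We first show that the third condition in (1) is very restrictive. Similar relative-degree obstructions for compact safe sets appear in [10], [11].

**Proposition 1 (Degenerate boundary points).** *Let $\pi(x,g)=x$. If $\pi(\mathcal C)$ is closed, nonempty, and different from $\mathbb R^n$, then $\nabla_gH$ vanishes somewhere on $\partial\mathcal C$. This applies whenever $\mathcal C$ is nonempty and compact.*

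*Proof.* Take $\bar x\in\partial\pi(\mathcal C)$ and $g$ with $(\bar x,g)\in\mathcal C$. Since $\pi$ is an open map, $(\bar x,g)\in\partial\mathcal C$. If $\nabla_gH(\bar x,g)\ne0$, then $H(\bar x,g')>0$ for some $g'$. This makes $\bar x$ an interior point of $\pi(\mathcal C)$, a contradiction. ∎

In place of (1), we use the following assumptions.

- **(A1)** For each $(x_0,g)\in\mathcal C$, the frozen solution from $x_0$ converges to $x_g$.
- **(A2)** $\nabla H_{\rm ss}(g)\ne0$ whenever $H_{\rm ss}(g)=0$.
- **(A3)** $A(g):=\partial_xF(x_g,g)$ is Hurwitz for each $g\in\mathcal V_H$.

Assumption (A3) is not needed for Theorem 1. The first condition in (1) implies (A1) by LaSalle's principle. The third implies (A2) by (3): if $H_{\rm ss}(g)=0$, then $H(x,g)<0$ for $x\ne x_g$ near $x_g$, so $(x_g,g)\in\partial\mathcal C$.

### B. The Reference Update and Its Solutions

Let $\alpha$ be a class-$\mathcal K$ function on $[0,\infty)$. On $\mathcal O$, define

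$$a:=-\nabla_gH,\qquad b:=\nabla_xH^\top F+\alpha(\max\{H,0\})\ge0.$$

The update of [1] is the projection of $-\nabla U$ onto $\{\rho:a^\top\rho\le b\}$:

$$\rho^\star=-\nabla U-\lambda a,\qquad \lambda:=\frac{\max\{0,-a^\top\nabla U-b\}}{\|a\|^2}, \tag{5}$$

with $\lambda:=0$ where $a=0$.

Both $\lambda$ and $\rho^\star$ are continuous outside $\mathcal N:=\{a=0,\ b=0\}$, because $\lambda$ vanishes near any point with $a=0<b$. When $V$ is not strict, $\mathcal N$ can be nonempty even under (A2). We therefore set

$$\mathcal R(z):=\begin{cases}\{\rho^\star(z)\},&z\notin\mathcal N,\\ \{\rho:\ \|\rho\|^2+\nabla U(g)^\top\rho\le0\},&z\in\mathcal N.\end{cases}$$

A *solution* is a maximal locally absolutely continuous curve in $\mathcal O$ with $\dot x=F$ and $\dot g\in\mathcal R$ almost everywhere. By the next lemma, this notion includes all Carathéodory and Filippov solutions under (5). The lemma refines [1, Lem. 1] by retaining the multiplier term.

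**Lemma 1.** *The map $\mathcal R$ is upper semicontinuous, with compact convex values containing $\rho^\star$. Along any solution, almost everywhere,*

$$\dot U\le-\|\dot g\|^2,\qquad \dot H\ge-\alpha(\max\{H,0\}). \tag{6}$$

*On $\mathcal C\setminus\mathcal N$, moreover,*

$$\dot U\le-\|\rho^\star\|^2-\lambda\alpha(H). \tag{7}$$

*Proof.* Formula (5) gives $a^\top\rho^\star\le b$ and $\lambda(a^\top\rho^\star-b)=0$. Hence $\nabla U^\top\rho^\star=-\|\rho^\star\|^2-\lambda b$. With (2), this proves (7), and also (6) outside $\mathcal N$. On $\mathcal N$, (6) follows from the definition of $\mathcal R$ and from $a=0$, $b=0$.

The same identity places every $\mathcal R(z)$ in the closed ball with diameter $[0,-\nabla U(g)]$. This ball depends continuously on $z$ and equals $\mathcal R(z)$ on the relatively closed set $\mathcal N$. Upper semicontinuity follows. ∎

The stationary set of [1] is $\mathcal Z:=\{(x_g,g)\in\mathcal C:\rho^\star(x_g,g)=0\}$. It consists of equilibria. At $(x_g,g)\in\mathcal C$, we have $a=-\nabla H_{\rm ss}$ and $b=\alpha(H_{\rm ss})$. Thus $(x_g,g)\in\mathcal Z$ exactly when $g$ is a Karush–Kuhn–Tucker (KKT) point:

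$$\nabla U(g)=\lambda\nabla H_{\rm ss}(g),\qquad\lambda\ge0,\qquad H_{\rm ss}(g)\ge0,\qquad\lambda H_{\rm ss}(g)=0.$$

We also define $\mathcal Z_0:=\{(x_g,g):H_{\rm ss}(g)=0,\ \nabla H_{\rm ss}(g)=0\}$, which is empty under (A2).

### C. Safety and Convergence to the Stationary Set

**Theorem 1 (Safety and set convergence).**

1. *A solution exists from every point of $\mathcal C$, and every such solution remains in $\mathcal C$.*
2. *Under (A1), every such solution is defined on $[0,\infty)$, is bounded, and converges to $\mathcal Z\cup\mathcal Z_0$. Under (A1) and (A2), it converges to $\mathcal Z$.*
3. *Conversely, if the first conclusion of part 2 holds for $U=\frac12\|g-r\|^2$ and every $r\in\mathcal V_H$, then (A1) holds.*

*Proof.* An upper semicontinuous inclusion with nonempty compact convex values has local solutions, and they can be continued while they stay in a compact subset of the domain [12, §7]. By (6), $\dot H\ge0$ wherever $H<0$, so solutions cannot leave $\mathcal C$. This proves part 1. By (2), frozen solutions likewise remain in the compact slice $\mathcal C_g:=\{x:(x,g)\in\mathcal C\}$.

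Assume (A1). By (6), the solution remains in the closed set $\mathcal C_0:=\{z\in\mathcal C:U(g)\le U(g(0))\}$, which we claim is bounded. Each nonempty $\mathcal C_g$ is connected, because frozen trajectories join its points to $x_g$. Given $g_0$, choose a sphere centered at $x_{g_0}$ on which $V(\cdot,g_0)>\Gamma_1(g_0)$. For $g$ near $g_0$, the slice $\mathcal C_g$ misses this sphere and $x_g$ lies inside it, so $\mathcal C_g$ lies inside it. A finite cover of $\{U\le U(g(0))\}$ proves the claim.

The solution is therefore complete, and $\int_0^\infty\|\dot g\|^2dt\le U(g(0))$. We now pass to a limit equation, as in [13]. Suppose $t_k\to\infty$ and $z(t_k)\to\bar z=(\bar x,\bar g)$. By Cauchy–Schwarz, $g(t_k+\cdot)\to\bar g$ locally uniformly on $\mathbb R$. By Arzelà–Ascoli, a subsequence of $x(t_k+\cdot)$ converges locally uniformly to a frozen solution $\chi:\mathbb R\to\mathcal C_{\bar g}$ with $\chi(0)=\bar x$.

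An asymptotically stable equilibrium attracts compact subsets of its basin uniformly. For every $T>0$, the point $\bar x$ is the time-$T$ image of $\chi(-T)\in\mathcal C_{\bar g}$. Hence $\bar x=x_{\bar g}$, and $\chi$ is constant. If $\bar z\in\mathcal N$, then $\bar z\in\mathcal Z_0$. Otherwise $\rho^\star$ is continuous near $\bar z$, and along the subsequence,

$$\|\rho^\star(\bar z)\|^2=\lim_k\int_{t_k}^{t_k+1}\|\dot g\|^2dt=0.$$

This proves part 2.

For part 3, take $(x_0,g_0)\in\mathcal C$ and $r=g_0$. Then (6) forces $g\equiv g_0$, so $x$ is the frozen solution. Convergence to $\mathcal Z\cup\mathcal Z_0$ gives $x\to x_{g_0}$. ∎

### D. Convergence to a Single Point

The set $\mathcal Z$ may contain continua, and $\dot g\in L^2$ does not prevent endless motion along them. The next lemma supplies the missing $L^1$ bound. In its application, $v$ is an energy and $s$ is the barrier value. The function $s$ need not be monotone, since the constraint may switch on and off indefinitely.

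The proof borrows three ideas: selecting points of nearly minimal gradient on level sets [14], using a rescaled energy as a control function [15], and adding a decaying correction to the energy [16], [17].

**Lemma 2.** *Let $Y\subset\mathbb R^d$ be compact and tame, let $E,S$ be tame $C^1$ functions near $Y$, and let $\alpha$ be a locally tame class-$\mathcal K$ function. Put $p(y,\lambda):=\nabla E(y)-\lambda\nabla S(y)$.*

*Let $y(t)\in Y$, $\lambda(t)\ge0$, and $N(t)\ge0$ be measurable on $[t_0,\infty)$. Suppose that $v:=E(y)$ and $s:=S(y)$ are nonnegative and locally absolutely continuous, that $v\to0$, and that for some $L>0$, almost everywhere,*

$$\|p(y,\lambda)\|\le LN,\qquad \dot v\le-N^2-\lambda\alpha(s),\qquad \dot s\ge-\alpha(s). \tag{8}$$

*Then $\int_{t_0}^\infty N\,dt<\infty$. If $\liminf_{\sigma\downarrow0}\alpha(\sigma)/\sigma>0$, then $\int_t^\infty N=O(t^{-\delta})$ for some $\delta>0$.*

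*Proof.* Rescale $y$ so that $L=1$. Since $N^2\le-\dot v$, only large times matter. If $v$ reaches zero, then $N=0$ afterwards, so assume $v>0$. Statements about large $t$ are understood almost everywhere.

Pairs $(y,\lambda)$ range over $Y\times[0,\infty)$, and $\omega(\sigma):=\alpha(\sigma)/\sigma$. Along any curve of pairs with $y$ differentiable,

$$(E\circ y)'=p^\top y'+\lambda\,(S\circ y)'. \tag{9}$$

**Step 1: A dichotomy.** We claim that there are $\varepsilon\in(0,1)$ and $\theta\in(\frac12,1)$ such that every pair with $S\ge0$ and small $E>0$ satisfies

$$\|p\|\ge E^\theta\qquad\text{or}\qquad\lambda S>\varepsilon E. \tag{10}$$

For $\varepsilon,\tau\in(0,1)$, let $m(\varepsilon,\tau)$ be the infimum of $\|p\|$ over $\{E=\tau,\ S\ge0,\ \lambda S\le\varepsilon\tau\}$. Where this set is nonempty, select tamely a pair in it with $\|p\|\le m+\tau$. Elsewhere, take a fixed pair. By (T2), the functions $\tau\mapsto S(y(\varepsilon,\tau))$ have finitely many exponents $k$. Fix $\varepsilon$ with $\varepsilon|k|\le\frac14$ for all of them.

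For this $\varepsilon$, the set is either empty for all small $\tau$, which gives (10), or nonempty for all small $\tau$. In the second case, (T2) gives $\lambda(S\circ y)'\le\frac12$. Then (9) and (4) give $\frac12\le(m+\tau)\tau^{\delta-1}$. Hence $m\ge\tau^\theta$ for some $\theta\in(\frac12,1)$ and small $\tau$, proving (10).

Put $\gamma:=2\theta-1$ and define the open set of times

$$B:=\{t>t_0:\ s>0,\ \omega(s)<v^\gamma\}.$$

By (8) and (10), for large $t$,

$$-\dot v\ge\varepsilon v^{2\theta}\ \text{ outside }B,\qquad -\dot v\ge\varepsilon v\,\omega(s)\ \text{ on }B. \tag{11}$$

Outside $B$, it follows that

$$N\le(-\dot v)^{1/2}\le\varepsilon^{-1/2}v^{-\theta}(-\dot v), \tag{12}$$

and the right side is integrable. Thus $N$ is integrable if $B$ is bounded. If $\liminf_{\sigma\downarrow0}\omega>0$, then $B$ is bounded, (11) gives $v=O(t^{-1/\gamma})$, and (12) gives $\int_t^\infty N=O(v^{1-\theta})$. This proves the rate.

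From now on, suppose that $B$ is unbounded. Then $\omega$ has a positive exponent at $0$. Since $\omega$ is bounded on the range of $s$ and $\dot s\ge-\alpha(s)$, we have $s>0$ for all large $t$. The definition of $B$ gives $\gamma'>0$ such that $s\le v^{\gamma'}$ for large $t\in B$. Together with (11), this implies

$$\int_B\omega(s)\,s^\delta\,dt<\infty\qquad\text{for every }\delta>0. \tag{13}$$

**Step 2: Rescaled energies have limits.** Call a tame function $c(\sigma)$ *admissible* if $c\equiv0$, or if $c\to0$ and $c/\omega\to+\infty$ as $\sigma\downarrow0$. For such $c$, set

$$G(\sigma,\tau):=\frac{\tau-c(\sigma)}{\omega(\sigma)},\qquad\text{so that}\qquad G_\tau=\frac1\omega,\quad G_\sigma=-\frac{c'+G\omega'}{\omega}.$$

Fix $R>0$. For small $\sigma$, $\tau>0$, and $|G|\le R$, we have $G_\sigma\le0$. Indeed, $\omega'>0$; if $c\equiv0$ then $G>0$, and otherwise $c'/\omega'\to+\infty$ by (T2).

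Consider the pairs with $S=\sigma$ and $|G(\sigma,E)|\le R$. Along a tame selection, $\tilde G(\sigma):=G(\sigma,E(y(\sigma)))$ is bounded, and (9) gives

$$\tilde G'=G_\sigma+\lambda G_\tau+p^\top y'/\omega.$$

Apply (4) to $\tilde G$ and $y$, and then apply (T5) to $\sigma|G_\sigma+\lambda G_\tau|/(1+\|p\|/\omega)$. We obtain $\delta>0$ such that all these pairs, for small $\sigma$, satisfy

$$\sigma|G_\sigma+\lambda G_\tau|\le\sigma^\delta(1+\|p\|/\omega).$$

Consequently, for large $t\in B$ with $|G(s,v)|\le R$,

$$\begin{aligned}\frac{d}{dt}G(s,v)&\le-\frac{N^2}{\omega}-\alpha(s)(G_\sigma+\lambda G_\tau)\\&\le-\frac{N^2}\omega+s^\delta(\omega+N)\le-\frac{N^2}{2\omega}+2\omega s^\delta.\end{aligned}\tag{14}$$

We define a function $\hat G(t)$ in two cases.

- If $B$ contains all large times, let $\hat G:=G(s,v)$, for any admissible $c$.
- Otherwise, take $c\equiv0$ and $\hat G:=\max\{v/\omega(s),v^{1-\gamma}\}$. This equals $G(s,v)$ on $B$ and $v^{1-\gamma}$ outside $B$.

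In both cases, $\hat G$ is locally absolutely continuous for large $t$, since $\omega$ enters only where $s$ is small. It obeys (14) on $B$ when $|\hat G|\le R$, and it has nonpositive derivative outside $B$. By (13), it crosses any given bounded interval upward only finitely often. Hence it has a limit $G_*\in[-\infty,\infty]$. In the second case, $G_*=0$.

**Step 3: Some limit is finite.** Suppose that $G_*$ is finite for one such $\hat G$, and take $R=|G_*|+1$ in (14). For $0<\sigma<\sigma_0$ and $|\xi|\le1$, let

$$\mu(\sigma,\xi):=\min\Big\{1,\ \inf\{\|p\|/\omega(\sigma):\ S=\sigma,\ G(\sigma,E)=G_*+\xi\}\Big\}.$$

Where $\mu<1$, select tamely such a pair with $\|p\|/\omega\le\mu+\sigma$. Differentiating in $\xi$, (9) gives $p^\top y_\xi=\omega$, so $1/(\mu+\sigma)\le\|y_\xi\|$. By (T3), $\int_{-1}^1d\xi/(\mu+\sigma)$ is bounded uniformly in $\sigma$.

By Fatou's lemma, the tame function $\mu_0(\xi):=\lim_{\sigma\downarrow0}\mu(\sigma,\xi)$ has an integrable reciprocal. Thus (T2) gives $\vartheta\in(\frac12,1)$ with $\mu_0(\xi)>|\xi|^\vartheta$ for small $\xi\ne0$. For these $\xi$, the function

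$$\sup\{\sigma_1\le\sigma_0:\ \mu(\sigma,\xi)\ge|\xi|^\vartheta\text{ for all }0<\sigma<\sigma_1\}$$

is tame and positive. It therefore exceeds $|\xi|^K$ near $0$, for some $K>0$. Take $\xi=\hat G-G_*$ and distinguish $s\le|\xi|^K$ from $s>|\xi|^K$. For large $t\in B$, we obtain

$$|\hat G-G_*|^\vartheta\le N/\omega+s^{\vartheta/K}. \tag{15}$$

Choose $0<\nu<\gamma'\min\{\delta,1/K\}$ and put

$$J:=\hat G-G_*+v^\nu,\qquad Q:=\big((N/\omega)^2+v^\nu\big)^{1/2}.$$

On $B$, (11) gives $\frac d{dt}v^\nu\le-\varepsilon\nu\omega v^\nu$, while $s^\delta=o(v^\nu)$. By (14), there is $c_1>0$ with $\dot J\le-c_1\omega Q^2$ for large $t\in B$. Also, $\dot J\le0$ outside $B$, and $J\to0$. Since $B$ is open and unbounded, $J>0$ for large $t$.

By (15), $J^\vartheta\le N/\omega+2v^{\nu\vartheta}\le3Q$ on $B$. Hence, for large $t\in B$,

$$N\le\omega Q\le\frac{-\dot J}{c_1Q}\le\frac3{c_1}J^{-\vartheta}(-\dot J).$$

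The right side is integrable. With (12), this settles the case.

**Step 4: All limits are infinite.** In the remaining case, $B$ contains all large times, so $s\to0$. Moreover,

$$|v-c(s)|/\omega(s)\to\infty\qquad\text{for every tame }c. \tag{16}$$

For admissible $c$, this is the case assumption. If $c/\omega$ is bounded above near $0$, it follows from $v/\omega\to+\infty$. Every other tame $c$ has a limit in $(0,\infty]$, and then (16) is immediate.

For $(\sigma,\tau)\in(S,E)(Y)$ with $\sigma>0$, select tamely a pair $(\hat y,\hat\lambda)$ minimizing $\|p\|^2+\lambda\alpha(\sigma)$ subject to $S=\sigma$ and $E=\tau$. A minimizer exists because $Y$ is compact and $\alpha(\sigma)>0$. Write $\hat p=p(\hat y,\hat\lambda)$. At $(\sigma,\tau)=(s,v)$, (8) gives

$$\dot v\le-\|\hat p\|^2-\hat\lambda\alpha(s). \tag{17}$$

By (16), the curve $(s,v)$ eventually stays in one band of any decomposition given by (T4). We may thus assume that it stays in a band

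$$\{0<\sigma<\sigma_0,\ c_-(\sigma)<\tau<c_+(\sigma)\}\subset(S,E)(Y)$$

on which $\hat y$ is $C^1$ and each component of $\hat y_\tau$ has constant sign. Choose signs so that the bounded tame function $\psi:=\sum_i\pm\hat y_i$ satisfies $\psi_\tau=\|\hat y_\tau\|_1$. After a further refinement, $\psi_\sigma$ and $\|\hat p\|-\omega$ also have constant signs. By (9),

$$\hat p^\top\hat y_\tau=1,\qquad\hat p^\top\hat y_\sigma=-\hat\lambda,\qquad\text{and hence}\quad\psi_\tau\|\hat p\|\ge1.$$

If $\|\hat p\|\le\omega$ on the band, then $\psi_\tau\ge1/\omega$ and $c_+-c_-=O(\omega)$. This contradicts (16), so $\|\hat p\|>\omega$.

Let $\zeta:=\hat y_\sigma-(\psi_\sigma/\psi_\tau)\hat y_\tau$. If $\tilde y$ and $\tilde\psi$ are the restrictions of $\hat y$ and $\psi$ to a tame graph in the band, then $\zeta=\tilde y'-\tilde\psi'\hat y_\tau/\psi_\tau$ on that graph. Thus $\|\zeta\|\le\|\tilde y'\|+|\tilde\psi'|$ there. By (4) and (T5), there is $\delta>0$ such that, throughout the band for small $\sigma$,

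$$\sigma\|\zeta\|\le\sigma^\delta,\qquad\hat p^\top\zeta=-\hat\lambda-\psi_\sigma/\psi_\tau. \tag{18}$$

Suppose $\psi_\sigma\le0$. Then (8), (17), and (18) give, for large $t$,

$$\frac d{dt}\psi(s,v)\le\psi_\tau\big(-\|\hat p\|^2+\alpha(s)\,\hat p^\top\zeta\big)\le-\psi_\tau\|\hat p\|\big(\|\hat p\|-\omega s^\delta\big)\le-\frac\omega2.$$

But $\frac d{dt}\log s\ge-\omega$ and $s\to0$ imply $\int\omega\,dt=\infty$. This contradicts the boundedness of $\psi$.

Therefore $\psi_\sigma>0$, and (18) gives $\hat\lambda s\le\|\hat p\|s^\delta\le\|\hat p\|v^{\gamma'\delta}$. Applying (10) to $(\hat y,\hat\lambda)$ yields $\|\hat p\|\ge\varepsilon v^{\theta'}$, where $\theta':=\max\{\theta,1-\gamma'\delta\}<1$. By (17), $-\dot v\ge\varepsilon^2v^{2\theta'}$ for large $t$. Then $N$ is integrable, as in (12). ∎

**Theorem 2 (Finite length).** *Assume (A1)–(A3). Let $\nabla H$ be locally Lipschitz on $\mathcal O$. Let $\alpha$ be locally tame on $[0,\infty)$, and let $U$ and $H_{\rm ss}$ be locally tame on a neighborhood of $\mathcal V_H$. Then every solution starting in $\mathcal C$ satisfies*

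$$\int_0^\infty\big(\|\dot x\|+\|\dot g\|+\|x-x_g\|\big)\,dt<\infty$$

*and converges to a single point $z_\infty\in\mathcal Z$. If also $\liminf_{s\downarrow0}\alpha(s)/s>0$, then $\|z(t)-z_\infty\|=O(t^{-\delta})$ for some $\delta>0$.*

*Proof.* By Theorem 1, $e\to0$, and the limit set of the solution is a compact subset of $\mathcal Z$. By (A2), it misses $\mathcal N$. Hence, for large $t$, we have $\dot g=\rho^\star$ and $\lambda$ is bounded. The reference stays in the compact set $\mathcal G:=\{g\in\mathcal V_H:U(g)\le U(g(0))\}$, and $U(g(t))$ decreases to a limit $U_\infty$.

By (A3), the solution of $A^\top P+PA=-3I$ is continuous and positive definite on $\mathcal G$. Polynomial approximation gives a smooth symmetric $P(g)\succ0$ with $A^\top P+PA\preceq-2I$ on $\mathcal G$. Let $W:=e^\top P(g)e$. Uniformly on $\mathcal G$,

$$\dot e=A(g)e+o(\|e\|)-(\partial x_g/\partial g)\rho^\star.$$

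Young's inequality gives $C_1>0$ such that $\dot W\le-\|e\|^2+C_1\|\rho^\star\|^2$ for large $t$.

Set $\eta:=1/(2C_1)$. For $y=(g,w_1,w_2)\in\mathbb R^{\ell+2}$, define

$$E(y):=U(g)-U_\infty+w_2^2,\qquad S(y):=H_{\rm ss}(g)-w_1^2.$$

Along the solution, take

$$w_1:=\sqrt{H_{\rm ss}-H},\qquad w_2:=\sqrt{\eta W},\qquad N^2:=\tfrac12\|\rho^\star\|^2+\eta\|e\|^2.$$

Then $s=H\ge0$, and $v=U-U_\infty+\eta W$ is nonnegative and tends to zero. Lemma 1 gives the last two inequalities in (8).

By (3) and the Lipschitz assumption, $w_1=O(\|e\|)$ and $\nabla_gH-\nabla H_{\rm ss}=O(\|e\|)$. Using (5),

$$p=\big(-\rho^\star+\lambda(\nabla_gH-\nabla H_{\rm ss}),\ 2\lambda w_1,\ 2w_2\big)=O(N).$$

Lemma 2 now applies, with $Y$ the product of $[0,1]^2$ and a finite union of small compact boxes covering $\mathcal G$. Since $\|\dot x\|=O(\|e\|)$, the integrand in the theorem is $O(N)$. Both conclusions follow. ∎

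The function $W$ is used only in the proof. The governor still runs on the non-strict function $V$, and neither $F$ nor $V$ has to be tame.

### E. Almost Global Convergence

Call a KKT point $\bar g$ with multiplier $\bar\lambda$ a *strict saddle* in either of the following cases:

- $H_{\rm ss}(\bar g)>0$ and $\nabla^2U(\bar g)$ has a negative eigenvalue.
- $\bar\lambda>0$, and the quadratic form $\Sigma:=\nabla^2U(\bar g)-\bar\lambda\nabla^2H_{\rm ss}(\bar g)$ is negative on some vector orthogonal to $\bar n:=\nabla H_{\rm ss}(\bar g)$.

**Theorem 3 (Saddle avoidance).** *Assume (A1)–(A3). Let $U$ be $C^2$, $H$ be $C^2$ on $\mathcal O$, and $\alpha$ be $C^1$ on $[0,\infty)$. Then the initial conditions in $\{H>0\}$ for which $g(t)$ converges to a strict saddle form a Lebesgue null set.*

*Proof.* On $\{H>0\}$ we have $b>0$, so the closed-loop field is locally Lipschitz. This set is forward invariant by (6), since $\alpha$ is locally Lipschitz. The time-$t$ maps have locally Lipschitz inverses, so preimages of null sets are null.

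Let $\bar g$ be a strict saddle and $\bar z=(x_{\bar g},\bar g)$. Near $\bar z$, the closed-loop field agrees on $\mathcal C$ with a $C^1$ field $X$. In the interior case, $X=(F,-\nabla U)$. In the boundary case, we drop the maxima in $b$ and $\lambda$ and extend $\alpha$ linearly to negative arguments.

We claim that $DX(\bar z)$ has an eigenvalue with positive real part. In the interior case, it is block triangular with diagonal block $-\nabla^2U(\bar g)$, and the claim is clear.

In the boundary case, evaluate $A$, $M:=\partial x_g/\partial g$, and $\Lambda:=-\nabla_x^2H$ at $\bar z$. Expanding the first inequality of (2) to second order gives $e^\top\Lambda Ae\le0$ for all $e$. Use the linearized variables $\xi=\delta g$ and $e=\delta x-M\xi$. Differentiating (3) gives

$$\delta(\nabla_gH)=\nabla^2H_{\rm ss}\,\xi+M^\top\Lambda e.$$

Since $\dot H=-\alpha(H)$ along $X$, the subspace $\bar n^\top\xi=0$ is invariant for the linearization. Let $\Pi$ be the orthogonal projector onto $\bar n^\perp$ and $\Sigma_T:=\Pi\Sigma\Pi$. On that subspace,

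$$\dot\xi=-\Sigma_T\xi+\bar\lambda\Pi M^\top\Lambda e,\qquad\dot e=Ae-M\dot\xi.$$

It follows that

$$\frac d{dt}\big(\xi^\top\Sigma_T\xi+\bar\lambda e^\top\Lambda e\big)=-2\|\dot\xi\|^2+2\bar\lambda e^\top\Lambda Ae\le-2\|\dot\xi\|^2.$$

Add a small positive multiple of $e^\top Pe$, where $A^\top P+PA=-2I$. The resulting quadratic form $\mathcal L$ satisfies $\dot{\mathcal L}\le-c(\|\dot\xi\|^2+\|e\|^2)$ for some $c>0$.

By symmetry, $|\xi^\top\Sigma_T\xi|\le C\|\Sigma_T\xi\|^2$, and the dynamics give $\|\Sigma_T\xi\|\le\|\dot\xi\|+C\|e\|$. Hence $\dot{\mathcal L}\le-c'|\mathcal L|$ for some $c'>0$. Starting from $e=0$ and $\xi^\top\Sigma_T\xi<0$, the quantity $-\mathcal L$ grows exponentially. This proves the claim.

The rest follows the argument of [19], [20]. Suppose the derivative of a $C^1$ local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. By the center-stable manifold theorem, the points whose forward iterates stay in a sufficiently small ball then lie on a Lipschitz graph of positive codimension [18, Thm. III.7].

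Apply this to the time-one map of $X$. Countably many of the resulting open balls cover all strict-saddle equilibria. A solution converging to such an equilibrium eventually stays in one ball, so it lies on the corresponding graph at an integer time. Its initial condition therefore belongs to a fixed countable union of null sets. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, the following hold for solutions starting in $\{H>0\}$.*

1. *Suppose that the tameness conditions of Theorem 2 hold, or that the KKT points are isolated. If every KKT point other than $r$ is a strict saddle, then almost every solution converges to $(x_r,r)$.*
2. *Let $U=\frac12(g-r)^\top P_0(g-r)$ with $P_0\succ0$. For almost every $r\in\mathbb R^\ell$, the reference of almost every solution converges to a strict local minimizer of $U$ on $\mathcal V_H$. For such $r\in\mathcal V_H$, almost every solution converges to $(x_r,r)$ if and only if $r$ is the only local minimizer.*

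*Proof.* In part 1, every solution converges to one point of $\mathcal Z$, either by Theorem 2 or because its limit set is connected. Theorem 3 then applies.

For part 2, (3) and (A2) show that $\partial\mathcal V_H=\{H_{\rm ss}=0\}$ is a $C^2$ hypersurface. Consider the $C^1$ map

$$\Psi:\partial\mathcal V_H\times\mathbb R\to\mathbb R^\ell,\qquad\Psi(g,\lambda):=g-\lambda P_0^{-1}\nabla H_{\rm ss}(g).$$

By Sard's theorem in equal dimensions, almost every $r$ is a regular value lying outside $\partial\mathcal V_H$. Fix such an $r$. A boundary KKT point has $\bar\lambda>0$ and $\Psi(\bar g,\bar\lambda)=r$. There,

$$D\Psi(\xi,\delta\lambda)=P_0^{-1}(\Sigma\xi-\delta\lambda\,\bar n)$$

is invertible, so $\Sigma_T$ is nonsingular on $\bar n^\perp$. Hence $\bar g$ is either a strict local minimizer or a strict saddle. It is isolated among KKT points, by the inverse function theorem and continuity of the multiplier. The only possible interior KKT point is $r$. The argument for part 1 now proves the first assertion and the "if" direction.

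Conversely, a local minimizer $\bar g\ne r$ is a KKT point and not a strict saddle, so it is a strict minimizer. Choose a closed ball around $\bar g$ that excludes $r$, and $\eta>0$, such that $U\ge U(\bar g)+\eta$ where its boundary meets $\mathcal V_H$. The initial conditions with $H>0$, $g$ inside the ball, and $U(g)<U(\bar g)+\eta$ form an open set, which is nonempty by (A2). By (6), their references never leave the ball. ∎

### F. Discussion and Comparison

*1) Comparison with earlier results.* Theorem 1 contains [1, Thm. 1]. Theorem 2 strengthens its conclusion under the additional hypotheses stated there. The closest finite-length result is [5], which treats a linear gain without a plant.

Nonlinear gains need a different argument. With $\alpha(s)=s^m$, $m\ge2$, a positive barrier decays like $t^{-1/(m-1)}$ while the constraint is active. Viewed as a forcing term, it violates the tail condition $\int_t^\infty\|\cdot\|^2=O(t^{-1-\delta})$ of [16], [17].

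Unlike the global results in [6], [7], ours need neither convexity nor a small-gain condition. The flows in [5]–[7] keep several constraints separate, however, whereas our analysis concerns one aggregated barrier.

*2) Obstacle geometry.* For $P_0=I$ and $r\in\operatorname{int}\mathcal V_H$, a boundary KKT point has $\bar\lambda=\|\bar g-r\|/\|\bar n\|$. It is a strict saddle exactly when the inadmissible region has a principal curvature greater than $1/\|\bar g-r\|$ there. This always holds for a ball-shaped component, since $\|\bar g-r\|$ then exceeds its diameter.

Curvature conditions of this kind are familiar from CBF filters and reactive navigation [21]–[23]. Theorem 3 shows that, under its hypotheses, coupling to a slow or lightly damped plant cannot make such a point attract a set of positive measure.

## V. EXAMPLES

### A. The Manipulator of [1]

The PD-controlled arm in [1], with inertia matrix $D(q)$, uses

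$$V=\tfrac12\dot q^\top D(q)\dot q+\tfrac12(q-g)^\top K_P(q-g).$$

Its frozen derivative $-\dot q^\top K_D\dot q$ vanishes at $\dot q=0$, so the first condition in (1) fails. The threshold is bounded, so $\|q-g\|$ and $\|\dot q\|$ are bounded on $\mathcal C$. Thus $\pi(\mathcal C)$ is closed and is not the whole state space. By Proposition 1, the third condition fails too.

In contrast, (A1) follows from LaSalle's principle, and (A3) follows from the linearization $D(g)\ddot{\tilde q}+K_D\dot{\tilde q}+K_P\tilde q=0$. The steady-state clearance is positive on $\mathcal C$, so $H$ is analytic near $\mathcal C$.

We have not checked (A2) for the numerical values in [1]. By Sard's theorem, it holds after subtracting almost any $\epsilon>0$, however small, from every aggregated term. Theorems 1–3 then apply with a quadratic potential and $\alpha(s)=3s$.

### B. The Hurwitz Condition Cannot Be Dropped

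Identify $\mathbb R^2$ with $\mathbb C$, and write $g^*$ for the conjugate of $g$. Let $m:=\operatorname{Im}(x^2g^*)/(1+|g|^2)$ and

$$F=-(|x|^2+\mathrm i\,m)x,\quad V=|x|^2+m,\quad H=\tfrac12(|g|^2-1)-V,\quad U=\tfrac12|g|^2,\quad\alpha(s)=s.$$

Write $x=\varrho\exp(\mathrm i\chi)$, $g=R\exp(\mathrm i\varphi)$, $\vartheta=2\chi-\varphi$, and $w=R/(1+R^2)\le\frac12$. Then $x_g=0$, $V=\varrho^2(1+w\sin\vartheta)\ge\varrho^2/2$, and

$$\nabla_xV^\top F=-2\varrho^2V-\varrho^4w^2\sin2\vartheta\le-\tfrac34\varrho^4.$$

All hypotheses of Theorem 2 hold except (A3). The KKT points form the unit circle and have multiplier $1$. Theorem 1 therefore gives $R\to1$ and $k:=\lambda/R^2\to1$. By (5),

$$\dot\varrho=-\varrho^3,\qquad\dot\varphi=k\varrho^2w\cos\vartheta,\qquad\dot\vartheta=-\varrho^2w(2\sin\vartheta+k\cos\vartheta).$$

Start in $\mathcal C$ with $x\ne0$ and $|\vartheta|<\pi/2$. This interval is forward invariant, and

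$$\frac{d}{dt}\tan\vartheta=-\frac{\varrho^2w}{\cos\vartheta}(2\tan\vartheta+k).$$

Since $\varrho^2\sim1/(2t)$ is not integrable, $\tan\vartheta\to-\frac12$. Hence $\dot\varphi\sim1/(2\sqrt5\,t)$. The reference circles forever, although the data are rational and $V$ is strict.

### C. Tameness of the Gain Cannot Be Dropped

Let $\dot x=-x\in\mathbb R$, $g\in\mathbb R^2$, $H=\|g\|-1-x^2$, and $x(0)=0$. Put $s=\|g\|-1$, and let $\varphi$ be the polar angle of $g$. Take a piecewise polynomial $C^2$ function $\Theta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a small $s_0>0$, set

$$U=\tfrac12\|g\|^2+s^3\big(2\pi\Theta(\varphi/s)-\varphi\big),\qquad0<s\le s_0,\quad0\le\varphi\le2\pi.$$

The added term matches smoothly at $\varphi=0$ and $\varphi=2\pi$, and its derivatives up to order two are $O(s)$. Extend it by zero for $s\le0$, and multiply it by a tame $C^2$ cutoff that falls from one to zero on $s_0\le s\le2s_0$. Then $U$ is a locally tame $C^2$ potential with $r=0$, and (A1)–(A3) hold.

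We construct $\alpha(s)=s\,\omega(s)$, with $\omega:(0,\infty)\to(0,1]$ continuous and nondecreasing. Any such $\alpha$ is of class $\mathcal K$. For $0<s\le s_0$, we have $\partial_sU>\alpha(s)$, so the constraint is active and $\dot s=-s\,\omega(s)$. Also $\dot\varphi=-\partial_\varphi U/(1+s)^2$, so

$$|\dot\varphi|\le Cs^2,\qquad\text{and}\qquad\dot\varphi\ge s^3/4\ \text{ unless }(\varphi\bmod2\pi)\in[s,2s].$$

In particular, the lifted angle never crosses a multiple of $2\pi$ downward.

Start at $s=s_0$ with $\varphi>0$, and let $\omega=1$ on $[s_0,\infty)$. Suppose that $\omega$ is fixed on $[s_k,\infty)$ and that $d:=\varphi-2\pi k$ equals $d_k>0$ when $s=s_k$.

Provisionally continue $\omega$ by the constant $\omega_k:=\omega(s_k)$. Since $d$ increases whenever $0<d<s$, we have $d\ge\min\{d_k,s\}$. For small $\sigma$, therefore, $d\ge\sigma$ when $s=\sigma$, and the later variation of $d$ is at most $C\sigma^2/(2\omega_k)<\sigma/2$. Thus $d>2s$ when $s=\sigma/5$.

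Keep $\omega=\omega_k$ on $[\sigma/5,s_k]$. However $\omega$ is continued, $\dot\varphi\ge s^3/4$ from then on until $\varphi>2\pi(k+1)$. Set $s_{k+1}=\sigma/20$, take $\omega$ constant on $[\sigma/20,\sigma/10]$, and interpolate linearly on $[\sigma/10,\sigma/5]$. If the new constant is small enough, then $\varphi>2\pi(k+1)$ when $s=s_{k+1}$.

This completes the induction and gives $\varphi(t)\to\infty$. Hence Theorem 2 is false for general class-$\mathcal K$ gains.

## VI. CONCLUSION

The governor of [1] is safe and converges to its stationary set under frozen-reference attraction and steady-state regularity, without a strict Lyapunov function. With Hurwitz linearizations, a locally Lipschitz barrier gradient, and a locally tame potential, steady-state barrier, and gain, every trajectory has finite length. Neither the Hurwitz condition nor tameness of the gain can be removed from that statement. Under the hypotheses of Theorem 3, for quadratic potentials and almost every admissible target, the only obstruction to almost global convergence is a second local minimizer of the steady-state problem.

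## REFERENCES

[1] S. Nakano, E. Garone, and G. Notomista, "Optimization-free constrained control with guaranteed recursive feasibility: A CBF-based reference governor approach," arXiv:2604.04001, 2026.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. European Control Conf.*, 2019.

[3] M. M. Nicotra and E. Garone, "The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems," *IEEE Control Syst. Mag.*, vol. 38, no. 4, 2018.

[4] V. Freire and M. M. Nicotra, "Using dynamic safety margins as control barrier functions," arXiv:2404.01445.

[5] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[6] G. Delimpaltadakis, P. Mestres, J. Cortés, and W. P. M. H. Heemels, "Safe feedback optimization through control barrier functions," arXiv:2602.09928, 2026.

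[7] Z. Shangguan, W. Xiao, B. Yang, and X. Guan, "Reference-governed distributed safe gradient flow for safe optimal output agreement of multi-agent systems," arXiv:2607.02192, 2026.

[8] C. Miller, "Expansions of the real field with power functions," *Ann. Pure Appl. Logic*, vol. 68, 1994.

[9] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[10] M. Alyaseen, N. Atanasov, and J. Cortés, "Continuity and boundedness of minimum-norm CBF-safe controllers," arXiv:2306.07398.

[11] L. Brunke, S. Zhou, and A. P. Schoellig, "Preventing inactive CBF safety filters caused by invalid relative degree assumptions," arXiv:2409.11171.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[13] L. Markus, "Asymptotically autonomous differential systems," in *Contributions to the Theory of Nonlinear Oscillations*, vol. III. Princeton Univ. Press, 1956.

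[14] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[15] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Ann. of Math.*, vol. 152, 2000.

[16] S.-Z. Huang and P. Takáč, "Convergence in gradient-like systems which are asymptotically autonomous and analytic," *Nonlinear Anal.*, vol. 46, 2001.

[17] R. Chill and M. A. Jendoubi, "Convergence to steady states in asymptotically autonomous semilinear evolution equations," *Nonlinear Anal.*, vol. 53, 2003.

[18] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[19] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. Conf. Learning Theory*, 2016.

[20] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," in *Proc. Innovations in Theoretical Computer Science*, 2017.

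[21] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Syst. Lett.*, vol. 5, no. 2, 2021.

[22] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," *J. Nonlinear Sci.*, vol. 36, 2026.

[23] O. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *Int. J. Robot. Res.*, vol. 38, 2019.
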